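# Two Thresholds for Stationary Equilibria in a Balanced Queueing Game with Control, Stopping, and State-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Guo construct stationary equilibria for zero-sum Markov games with control and stopping when the discount factors $\alpha(x)$ stay away from one. We determine how far this restriction can be relaxed in the balanced queue of their numerical example, for normalized rewards. If $\sum(1-\alpha(x))=\infty$, every such game has a stationary Nash equilibrium. If $\sum x(1-\alpha(x))<\infty$, every such game has stationary $\varepsilon$-Nash equilibria. Our main result is a counterexample in between. For every nondecreasing $\alpha$ that satisfies a doubling condition and neither series condition, we construct a game with value $1/2$ and, for an explicit $\varepsilon>0$, no stationary $\varepsilon$-Nash equilibrium. Existence is therefore not monotone in the discount factor: when $1-\alpha(x)$ decreases like $x^{-\gamma}$, it can fail exactly for $1<\gamma\le2$.

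## 1 Introduction

In a controlled queue, the weight that the parties give to the future may grow with the backlog. Suppose that the discount factor $\alpha(x)$ tends to one with the queue length $x$, and that running rewards are of order $1-\alpha(x)$, so that total payoffs remain bounded. The party who pays may then try to drive the queue to infinity before the payments accumulate. The other party must prevent this escape, and doing so can be costly. We ask when both can play nearly optimally, from all initial states at once, with rules that depend only on the current queue length.

We begin with the work in which discounting yields a contraction. Ghosh and Mallikarjuna Rao [3] solve games in which both players control and stop, with a constant discount factor. State-dependent factors are treated by Wei and Guo [10] for one decision maker and by Yu, Guo, and Xia [11] for games without stopping. Feng and Guo [2] combine these features and allow unbounded rewards. They obtain an equilibrium made of stationary controls and hitting times, and compute an $\varepsilon$-Nash equilibrium of this form for a queue. Their results require $\sup_x\alpha(x)<1$. In dynamic programming, Stachurski and Zhang [9] and Peng, Stachurski, and Yeh [8] replace this bound by spectral radius conditions. These still force the expected cumulative discount to decay geometrically, which fails in our queue when $\alpha(x)\to1$.

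Without a contraction, one-player and two-player problems behave differently. Palczewski and Stettner [7] solve stopping problems for ergodic processes with discount rates not bounded away from zero. By Ornstein's theorem [6], a single maximizer with countably many states, nonnegative rewards, and bounded value has a stationary policy that is $\varepsilon$-optimal from every state. Nowak and Raghavan [5] show that this fails for games, using a countable version of the Big Match [1]. Kiefer, Mayr, Shirmohammadi, and Totzke [4, Theorem 7] extend the failure to finitely branching turn-based games.

These two counterexamples are the closest earlier work. They are undiscounted, and their transition laws, with absorbing winning and losing states, are designed for the purpose. They do not say whether the failure can occur for a given homogeneous queue with discounting at every state, or which rates of discounting permit it.

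We answer these questions for the queue of [2] when it is *balanced*, meaning that the two arrival probabilities equal the two service probabilities. The numerical example in [2] is balanced. For normalized rewards (Definition 2.1), there are three regimes.

| Discount factors | Stationary Nash equilibrium | Stationary $\varepsilon$-Nash equilibria for all $\varepsilon>0$ |
|---|---|---|
| $\sum(1-\alpha(x))=\infty$ | always | always |
| $\sum(1-\alpha(x))<\infty=\sum x(1-\alpha(x))$ | not always | not always, if $\alpha$ is regular |
| $\sum x(1-\alpha(x))<\infty$ | not always | always |

Here *regular* means that $\alpha$ is nondecreasing and $(1-\alpha(x))/(1-\alpha(2x))$ is bounded.

The threshold for exact equilibria follows from standard arguments. The new results concern the last column. First, we construct the counterexample of the middle row, with nonnegative rewards that are additive in the two actions. Second, we prove existence in the last row, so that both ends of the range of the counterexample are sharp. Third, we show that the middle regime disappears when each service probability strictly exceeds the corresponding arrival probability.

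Section 2 describes the game. Section 3 treats the constrained Shapley equation and proves a verification lemma. Section 4 contains the existence results, and Section 5 the counterexample. Section 6 specializes the results to the transition probabilities used in [2].

## 2 Problem formulation

We use the queue of [2, Section 6]. The state space is $X=\{0,1,2,\ldots\}$, and there are no failure states. Players 1 and 2 simultaneously choose $a,b\in\{0,1\}$. The state moves from $x$ to $x+1$ with probability $q^+(a)$ and, if $x\ge1$, to $x-1$ with probability $q^-(b)$. Otherwise it stays at $x$. We write $p(y\mid x,a,b)$ for this law and assume
$$0<q^+(0)<q^+(1),\qquad 0<q^-(0)<q^-(1),\qquad q^+(1)+q^-(1)\le1 .$$
Put
$$\beta:=\max\left\{\frac{q^+(0)}{q^-(0)},\frac{q^+(1)}{q^-(1)}\right\}.\tag{2.1}$$
The queue is *balanced* if $q^+(i)=q^-(i)=:q_i$ for $i=0,1$. In that case $\beta=1$.

A strategy of player $k$ is a pair $(\pi^k,\theta^k)$ consisting of a randomized history-dependent control and a stopping time, which may be infinite. Histories record all past states and actions and the current state. Given $\alpha:X\to(0,1)$, let
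$$\Gamma_t:=\prod_{s<t}\alpha(X_s),\qquad \rho(x):=\frac{1-\alpha(x)}{\alpha(x)} .$$
Replacing $1-\alpha$ by $\rho$ does not affect the convergence of $\sum(1-\alpha(x))$ or of $\sum x(1-\alpha(x))$. Player 1 maximizes, and player 2 minimizes,
$$
\begin{aligned}
J(x,\pi^1,\theta^1,\pi^2,\theta^2):=E_x^{\pi^1,\pi^2}\Big[&\sum_{t<\theta^1\wedge\theta^2}\Gamma_t\,r(X_t,A_t,B_t)+\Gamma_{\theta^1}g_1(X_{\theta^1})I_{\{\theta^1\le\theta^2,\ \theta^1<\infty\}}\\
&+\Gamma_{\theta^2}g_2(X_{\theta^2})I_{\{\theta^2<\theta^1\}}\Big].
\end{aligned}\tag{2.2}
$$

**Definition 2.1.** The game is *normalized* if $|r(x,a,b)|\le1-\alpha(x)$, $|g_1(x)|\le1$, and $|g_2(x)|\le1$ for all $x,a,b$.

**Remark.** Since $\sum_{t<n}\Gamma_t(1-\alpha(X_t))=1-\Gamma_n$, the payoff of a normalized game converges absolutely and lies in $[-1,1]$ on every path. If $\sup\alpha<1$, any bounded rewards become normalized after multiplication by a positive constant.

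A strategy of player 1 *guarantees* a function $u$ if (2.2) is at least $u(x)$ for every $x$ and every strategy of player 2. For player 2 the inequality is reversed. When the lower and upper values coincide, their common function is the *value* $J$.

**Definition 2.2.** Suppose that the value exists. A pair of strategies is an *$\varepsilon$-Nash equilibrium* if they guarantee $J-\varepsilon$ and $J+\varepsilon$, respectively. It is a *Nash equilibrium* if this holds with $\varepsilon=0$. A strategy is *stationary* if its control is stationary, possibly randomized, and its stopping time is the hitting time of a subset of $X$.

As in [2, (2.11)–(2.12)], one pair of strategies must serve all initial states.

## 3 Preliminaries

Throughout this section the game is normalized. Define
$$\mathbb I_\alpha u(x,a,b):=r(x,a,b)+\alpha(x)\sum_yu(y)p(y\mid x,a,b),$$
and let $\mathbb I_\alpha u(x)$ be the value of this $2\times2$ matrix game. A stationary control in place of an action denotes the corresponding average. With $\bar g:=\max\{g_1,g_2\}$, the operator of [2] can be written as
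$$\mathbb T_\alpha u:=\max\{\min\{\mathbb I_\alpha u,\bar g\},g_1\}.\tag{3.1}$$
If $u(x)=\mathbb T_\alpha u(x)$, then $g_1(x)\le u(x)\le\bar g(x)$. Moreover, $u(x)>g_1(x)$ implies $u(x)\le\mathbb I_\alpha u(x)$, and $u(x)<\bar g(x)$ implies $u(x)\ge\mathbb I_\alpha u(x)$.

Writing $\Delta u(x):=u(x+1)-u(x)$ and $\Delta u(-1):=0$, we have
$$\frac{\mathbb I_\alpha u(x,a,b)-u(x)}{\alpha(x)}=\frac{r(x,a,b)}{\alpha(x)}-\rho(x)u(x)+q^+(a)\Delta u(x)-q^-(b)\Delta u(x-1).\tag{3.2}$$

Since $\mathbb T_\alpha$ need not be a contraction, we select a fixed point by truncation.

**Lemma 3.1.**

(a) For each $N\ge1$ there is a unique function $u_N$ on $\{0,\ldots,N\}$ with $u_N(N)=0$ and $u_N(x)=\mathbb T_\alpha u_N(x)$ for $x<N$. It satisfies $|u_N|\le1$.

(b) A subsequence of $\{u_N\}$ converges pointwise to a function $u^*$ with $u^*=\mathbb T_\alpha u^*$.

(c) If $u^*(N)\ge0$, then $u_N\le u^*$ on $\{0,\ldots,N\}$. If $u^*(N)\le0$, the reverse inequality holds.

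*Proof.* With the value at $N$ held fixed, $\mathbb T_\alpha$ is a contraction on the functions on $\{0,\ldots,N-1\}$, with modulus $\alpha_N:=\max_{x<N}\alpha(x)<1$. Its values lie in $[-1,1]$. This gives (a). Part (b) follows by diagonal extraction, because $\mathbb T_\alpha u(x)$ is a continuous function of at most three values of $u$.

For (c), suppose that $u^*(N)\ge0$, and let $m:=\max_{x\le N}(u_N(x)-u^*(x))^+$. Then $u_N-u^*\le\alpha_Nm$ below $N$, and $u_N(N)\le u^*(N)$. Hence $m\le\alpha_Nm$, so $m=0$. The other case is symmetric. ∎

We fix such a subsequence and its limit $u^*$.

**Lemma 3.2.** Let $u$ be bounded, $\varepsilon\ge0$, $S\subset X$, and let $\varphi$ be a stationary control of player 1. Suppose that
$$u\le\bar g+\varepsilon\ \text{ on }X,\qquad u\le g_1+\varepsilon\ \text{ on }S,\qquad u(x)\le\min_b\mathbb I_\alpha u(x,\varphi,b)\ \text{ for }x\notin S,\tag{3.3}$$
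and that one of the following conditions holds:

(i) $\sum_x(1-\alpha(x))=\infty$;

(ii) $S$ is infinite;

(iii) $\limsup_{x\to\infty}u(x)\le0$;

(iv) $\beta\le1$, and $\varphi$ selects $a=0$ at all large states.

Then $\varphi$, together with the hitting time of $S\cup\{g_1>g_2\}$, guarantees $u-\varepsilon$.

Likewise, suppose that a stationary control $\psi$ of player 2 satisfies
$$u\ge g_1-\varepsilon\ \text{ on }X,\qquad u\ge\bar g-\varepsilon\ \text{ on }S,\qquad u(x)\ge\max_a\mathbb I_\alpha u(x,a,\psi)\ \text{ for }x\notin S.$$
Suppose also that one of (i)–(iv) holds, with $\liminf u\ge0$ in (iii) and with $\psi$ selecting $b=1$ in (iv). Then $\psi$, together with the hitting time of $S$, guarantees $u+\varepsilon$.

*Proof.* Fix a strategy of player 2 and put $\tau:=\theta^1\wedge\theta^2$. By (3.3),
$$M_n:=\sum_{t<n\wedge\tau}\Gamma_t\,r(X_t,A_t,B_t)+\Gamma_{n\wedge\tau}u(X_{n\wedge\tau})$$
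is a bounded submartingale, so $u(x)\le E[\lim M_n]$. It suffices to show that $\lim M_n$ almost surely exceeds the payoff by at most $\varepsilon$.

If player 1 stops at $\tau$, then $u(X_\tau)\le g_1(X_\tau)+\varepsilon$. If only player 2 stops, then $g_1(X_\tau)\le g_2(X_\tau)$, and hence $u(X_\tau)\le g_2(X_\tau)+\varepsilon$.

On $\{\tau=\infty\}$ we need $\limsup\Gamma_nu(X_n)\le0$. If some state is visited infinitely often, then $\Gamma_n\to0$. Otherwise $X_n\to\infty$, and the path visits every large state. On such a path, (i) gives $\Gamma_n\to0$, (ii) contradicts $\tau=\infty$, and (iii) gives the inequality directly.

Under (iv), the drift is nonpositive above some level $\ell$. From any fixed time, the state process stopped on entering $\{0,\ldots,\ell\}$ is then a nonnegative supermartingale. Thus $X_n\to\infty$ has probability zero.

For player 2, $M_n$ is a supermartingale, and the terminal reward is at most $u(X_\tau)+\varepsilon$ whoever stops. The rest of the argument is unchanged. ∎

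## 4 The existence of the value and stationary equilibria

This section treats the two outer regimes. The first follows directly from Lemma 3.2.

**Theorem 4.1.** If $\sum_x(1-\alpha(x))=\infty$, then every normalized game has value $u^*$ and a stationary Nash equilibrium.

*Proof.* Let both players use optimal mixed actions in the matrix games $\mathbb I_\alpha u^*(x,\cdot,\cdot)$. Apply Lemma 3.2(i) with $\varepsilon=0$, taking $S=\{u^*=g_1\}$ for player 1 and $S=\{u^*=\bar g\}$ for player 2. ∎

When the series converges, these actions may let the queue escape. The next proof attaches to a truncated solution a tail on which escape is impossible.

**Theorem 4.2.** Suppose that either

(a) $\beta=1$ and $\sum_xx(1-\alpha(x))<\infty$, or

(b) $\beta<1$ and $\sum_x(1-\alpha(x))<\infty$.

Then every normalized game has value $u^*$ and a stationary $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.

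*Proof.* By (2.1), for all $a$ and $b$,
$$q^+(0)\le\beta q^-(b),\qquad q^+(a)\le\beta q^-(1).\tag{4.1}$$
Define $R(x):=\frac2{q^-(0)}\sum_{y>x}\beta^{y-x-1}\rho(y)$. Under either hypothesis,
$$\sum_xR(x)<\infty,\qquad R(x-1)=\frac{2\rho(x)}{q^-(0)}+\beta R(x).\tag{4.2}$$
We show that, for every small $\varepsilon>0$, player 1 has a stationary strategy that guarantees $u^*-6\varepsilon$. Let $\varphi^*$ select his optimal mixed actions in the games $\mathbb I_\alpha u^*(x,\cdot,\cdot)$.

If $S^*:=\{u^*=g_1\}$ is infinite, Lemma 3.2(ii) applies to $u^*$, $\varphi^*$, and $S^*$. So assume that $u^*(x)>g_1(x)$ for all $x\ge x_0$, where $x_0\ge1$. For these states $u^*(x)\le\mathbb I_\alpha u^*(x,\varphi^*,1)$. By (3.2) and the second inequality in (4.1),
$$(\Delta u^*(x-1))^+\le\frac{2\rho(x)}{q^-(0)}+\beta(\Delta u^*(x))^+ .$$
Iteration gives $(\Delta u^*(x))^+\le R(x)+(\Delta u^*(n))^+$ for $n>x\ge x_0$. Since $u^*$ is bounded, $\liminf_n(\Delta u^*(n))^+=0$. Thus $\Delta u^*(x)\le R(x)$ for $x\ge x_0$, and by (4.2) the limit $c:=\lim_xu^*(x)$ exists. If $c\le0$, Lemma 3.2(iii) applies to $u^*$, $\varphi^*$, and $S^*$.

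It remains to treat $c>0$. Let $3\varepsilon<c$. Choose $M\ge x_0$ such that
$$\sum_{x\ge M}R(x)\le\varepsilon,\qquad |u^*(x)-c|\le\varepsilon\quad(x\ge M).$$
Then choose $N>M$ such that $u_N\ge u^*-\varepsilon$ on $\{0,\ldots,M\}$. Lemma 3.1(c) gives $u_N\le u^*$. Since $u_N(M)\ge c-2\varepsilon>\varepsilon$ and $u_N(N)=0$, there is a smallest $n$ with $M\le n<N$ and $\Delta u_N(n)<-R(n)$. Define $u$ by
$$u(x):=u_N(x)\quad(x\le n),\qquad \Delta u(x):=-R(x)\quad(x\ge n).$$

For $x\ge M$ we have $\Delta u(x)\ge-R(x)$, and therefore $u(x)\ge c-3\varepsilon>0$. It follows that $|u|\le1$ and $u\ge u^*-4\varepsilon$ on $X$. Also $u\le\bar g+2\varepsilon$ on $X$. This is clear for $x\le n$, and for $x>n$,
$$u(x)\le u_N(n)\le u^*(n)\le u^*(x)+2\varepsilon\le\bar g(x)+2\varepsilon .$$

Put $S:=\{x\le n:u_N(x)=g_1(x)\}$. Let $\varphi$ be optimal in $\mathbb I_\alpha u_N(x,\cdot,\cdot)$ for $x\le n$, and let it select $a=0$ for $x>n$. The last inequality in (3.3) holds for $x\le n$, $x\notin S$, because $u(n+1)>u_N(n+1)$. For $x>n$, (3.2), (4.2), and the first inequality in (4.1) give
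$$\frac{\mathbb I_\alpha u(x,0,b)-u(x)}{\alpha(x)}\ge-2\rho(x)+q^-(b)\bigl(R(x-1)-\beta R(x)\bigr)\ge0 .$$
By Lemma 3.2(iv), a stationary strategy guarantees $u-2\varepsilon\ge u^*-6\varepsilon$.

For player 2, replace $(u^*,u_N,r,g_1,\bar g)$ by $(-u^*,-u_N,-r,-\bar g,-g_1)$, and exchange the roles of the actions $a=0$ and $b=1$. The first inequality in (4.1) now bounds the increments, and the second is used on the tail. This yields a stationary strategy that guarantees $u^*+6\varepsilon$. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

Exact equilibria are lost as soon as the first series converges.

**Proposition 4.3.** If the queue is balanced and $\sum_x(1-\alpha(x))<\infty$, then some normalized game has a value but no Nash equilibrium.

*Proof.* Take $r(x,a,b)=(1-\alpha(x))a$, $g_1(x)=x/(x+1)$, and $g_2\equiv1$. Apply Lemma 3.2(ii) with $u\equiv1$, $a\equiv1$, $S=\{x\ge N\}$, and $\varepsilon=1/(N+1)$. Letting $N\to\infty$ shows that $J\equiv1$.

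Suppose that a strategy earns $1$ against $b\equiv0$ and $\theta^2=\infty$. Then almost surely it never stops, always selects $a=1$, and has $\Gamma_n\to0$. Under the actions $(1,0)$, however, the expected number of visits to any state is at most $1/(q_1-q_0)$. Hence $\sum_t(1-\alpha(X_t))<\infty$ and $\lim\Gamma_n>0$ almost surely, a contradiction. ∎

**Remark.** If the queue is balanced and $\alpha(x)\to1$, no weight function brings the game within the contraction argument of [2]. An inequality $\alpha(x)\sum_yV_0(y)p(y\mid x,a,b)\le\kappa V_0(x)$ with $V_0\ge1$ and $\kappa<1$ would give $E_x\Gamma_n\le\kappa^nV_0(x)$. But under the actions $(1,0)$ we have $X_n\to\infty$, and so $n^{-1}\log\Gamma_n\to0$ almost surely.

## 5 The nonexistence of stationary $\varepsilon$-Nash equilibria

We call $\alpha$ *regular* if it is nondecreasing and there is a constant $K\ge1$ with $\rho(x)\le K\rho(2x)$ for all $x$. For nondecreasing $\alpha$ we have $1-\alpha\le\rho\le(1-\alpha)/\alpha(0)$, so this agrees with the definition in Section 1.

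**Assumption 5.1.** The queue is balanced, $\alpha$ is regular, and
$$\sum_x(1-\alpha(x))<\infty,\qquad\sum_xx(1-\alpha(x))=\infty .$$

Put
$$Q:=\frac{q_1}{q_0},\qquad h:=\frac{q_1}{q_1-q_0}=\frac Q{Q-1}>1,\qquad\varepsilon_0:=\frac1{180Kh}.$$
The following theorem is our main result.

**Theorem 5.2.** Under Assumption 5.1, there are fees $c_x(a),d_x(b)\in[0,\rho(x)/2]$ such that the normalized game with the nonnegative rewards
$$r(x,a,b)=\frac{1-\alpha(x)}2+\alpha(x)\bigl(d_x(b)-c_x(a)\bigr),\qquad g_1\equiv0,\qquad g_2\equiv1\tag{5.1}$$
has the following properties.

(a) The value is $J\equiv1/2$, and an $\varepsilon$-Nash equilibrium exists for every $\varepsilon>0$.

(b) For every randomized stationary control $\varphi$ of player 1, there is a pure stationary control $\psi$ of player 2 such that
$$\sup_{\theta^1}J(x,\varphi,\theta^1,\psi,\infty)<\tfrac12-\varepsilon_0\quad\text{for infinitely many }x .$$

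In particular, there is no stationary $\varepsilon_0$-Nash equilibrium.

### 5.1 Construction of the rewards

Let $\mu_k:=\rho(3\cdot2^{k+1})/6$ for $k\ge0$. Assumption 5.1 gives
$$6\mu_k\le\rho(x)\le6K\mu_k\quad(3\cdot2^k\le x\le3\cdot2^{k+1}),\qquad\mu_{k+1}\le\mu_k\le K\mu_{k+1},\tag{5.2}$$
and consequently
$$\sum_k2^k\mu_k<\infty,\qquad\sum_k4^k\mu_k=\infty .\tag{5.3}$$

*Edge* $x$ joins the states $x$ and $x+1$, and it carries the fees $c_x$ and $d_{x+1}$. *Block* $k$ consists of the edges $3\cdot2^k\le x<3\cdot2^{k+1}$. For $0\le j\le2^k$, put $x_{k,j}:=3(2^k+j)$. For $j<2^k$, *cell* $(k,j)$ consists of the three edges $x_{k,j}$, $x_{k,j}+1$, $x_{k,j}+2$.

We set $d_0\equiv0$ and $d_x(1)=0$ for all $x$. The edges $0,1,2$ carry no fees. Each edge of block $k$ has one of four types. The last column of the table is explained in (5.6).

| Type | $c_x(0)$ | $c_x(1)$ | $d_{x+1}(0)$ | $F_x(z)$ |
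|---|---|---|---|---|
| $\mathsf O$ | $0$ | $0$ | $0$ | $z$ |
| $\mathsf N$ | $0$ | $\mu_k$ | $0$ | $z-\min\{(Q-1)z^-,1\}$ |
| $\mathsf C$ | $\mu_k$ | $0$ | $0$ | $z-\min\{z^+/h,1\}$ |
| $\mathsf E$ | $\mu_k$ | $0$ | $3\mu_k$ | $z+\min\{(Q-1)(z-h)^+,2\}$ |

Here $z^\pm:=\max\{\pm z,0\}$. By (5.2), all fees lie in the required intervals.

Let $n_k:=4^{\lfloor k/4\rfloor}$ and $m_k:=\lceil2^k/(50h)\rceil$. Then $n_k\to\infty$ and $n_k^2\le2^k$, and $2n_k\le m_k\le2^k$ for large $k$. Cell $(k,j)$ is

- a *gate* cell, with types $(\mathsf N,\mathsf O,\mathsf O)$, if $j<n_k$;
- a *rising* cell, with types $(\mathsf N,\mathsf C,\mathsf E)$, if $n_k\le j<m_k$ and $4^l\le j<3\cdot4^l$ for some integer $l$;
- a *falling* cell, with types $(\mathsf N,\mathsf C,\mathsf O)$, otherwise.

This defines the game. To analyze it, write a function on $X$ as $u=\frac12-e$, and put $s_x:=\Delta e(x)$. Identity (3.2) becomes
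$$\frac{\mathbb I_\alpha u(x,a,b)-u(x)}{\alpha(x)}=\rho(x)e(x)+\bigl[q_bs_{x-1}+d_x(b)\bigr]-\bigl[q_as_x+c_x(a)\bigr].\tag{5.4}$$
The functions
$$\Phi_x(s):=\min_a\{q_as+c_x(a)\},\qquad\Psi_x(s):=\min_b\{q_bs+d_x(b)\}$$
are increasing bijections of $\mathbb R$ that fix $0$. We associate with $e$ the quantities
$$y_x:=\rho(x)e(x)+\Psi_x(s_{x-1}),\qquad z_{k,j}:=y_{x_{k,j}}/\mu_k\quad(0\le j\le2^k).\tag{5.5}$$

For an edge $x$ of block $k$, the increasing function $F_x$ in the table satisfies
$$\Psi_{x+1}\bigl(\Phi_x^{-1}(\mu_kz)\bigr)=\mu_kF_x(z).\tag{5.6}$$
To check this, scale so that $\mu_k=1$. Type $\mathsf O$ is immediate. For type $\mathsf N$, we have $\Phi_x^{-1}(z)=\max\{z/q_0,(z-1)/q_1\}$, so the composition equals $z$ for $z\ge0$ and $\max\{Qz,z-1\}$ for $z\le0$. For types $\mathsf C$ and $\mathsf E$, $\Phi_x^{-1}(z)$ equals $z/q_1$ for $z\le h$ and $(z-1)/q_0$ for $z\ge h$. For type $\mathsf C$, the composition is therefore $z$ for $z\le0$ and $\max\{z/Q,z-1\}$ for $z\ge0$. For type $\mathsf E$, it is $z$ for $z\le h$ and $\min\{Q(z-1),z+2\}$ for $z\ge h$.

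**Remark.** Informally, player 1 prevents escape by using $a=0$ along long runs of cells. The $\mathsf C$ edges force such a run to begin at a gate. Falling cells occur at every scale, so a run of $L$ cells lowers his guarantee at higher states by an amount of order $L^2\mu_k$. This is also the order of the discounting that the run produces, and the $\mathsf N$ edges prevent him from recovering the loss. A stationary control therefore either loses too much or lets the queue escape. This final dichotomy is the idea of Nowak and Raghavan [5]. The multiscale arrangement of fees is what realizes it here, without absorbing states.

### 5.2 The value of the game

*Proof of Theorem 5.2(a).* We have $r(x,a,1)\le(1-\alpha(x))/2$ and $g_1=0$. Player 2 therefore guarantees $1/2$ by always selecting $b=1$ and never stopping.

For player 1, fix $\delta>0$. Define $e$ recursively by $e(0)=\delta$ and $s_x=\Phi_x^{-1}(y_x)$, with $y_x$ as in (5.5). By induction, $y_x\ge0$, $s_x\ge y_x/q_1$, and $e\ge\delta$. We claim that $e(x)\to\infty$.

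By (5.2) and (5.6), every edge $x$ of block $k$ satisfies
$$y_{x+1}/\mu_k\ge F_x(y_x/\mu_k)+6\delta .$$
In gate cells, $F_x$ is the identity on $[0,\infty)$. Hence $z_{k,n_k}\ge18\delta n_k\ge4h$ for large $k$.

Suppose that $z_{k,j}\ge4h$. The table gives $z_{k,j+1}\ge z_{k,j}-1$ for a falling cell. For a rising cell it gives $z_{k,j+1}\ge z_{k,j}+1$, because $(Q-1)(z-h)\ge2$ for $z\ge3h$. For $n_k\le j\le m_k$, at least two thirds of the cells with indices $n_k,\ldots,j-1$ are rising, since $n_k$ is a power of $4$. By induction, $z_{k,j}$ is at least $4h$ plus the number of these rising cells minus the number of these falling cells. Thus
$$z_{k,j}\ge4h+(j-n_k)/3,\qquad n_k\le j\le m_k .$$
For large $k$, the increase of $e$ over block $k$ is consequently at least
$$\frac{\mu_k(m_k-n_k)^2}{6q_1}\ge\frac{\mu_km_k^2}{24q_1}.$$
These numbers have infinite sum by (5.3), which proves the claim.

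Let $\varphi$ select an action attaining the minimum in $\Phi_x(s_x)$. For this action, the right side of (5.4) is nonnegative for both values of $b$. Apply Lemma 3.2(ii) to $u=(\frac12-e)^+$, $S=\{e\ge\frac12\}$, and $\varepsilon=0$. We obtain a pure stationary strategy that guarantees $\frac12-e$.

For fixed $x$, $e(x)$ depends continuously on $\delta$ and vanishes at $\delta=0$. Hence $J\equiv1/2$. By choosing $\delta$ according to the initial state, player 1 guarantees $\frac12-\varepsilon$ on all of $X$. ∎

### 5.3 The loss of a stationary control

*Proof of Theorem 5.2(b).* Fix $\varphi$. Let $v_0=0$ and $v_{n+1}(x)=\min_b\mathbb I_\alpha v_n(x,\varphi,b)$. Since $r\ge0$ and $r(x,a,1)\le(1-\alpha(x))/2$, this sequence increases to a function $v$ with
$$0\le v\le\tfrac12,\qquad v(x)=\min_b\mathbb I_\alpha v(x,\varphi,b).\tag{5.7}$$
Let $\psi$ attain the minimum. Iterating (5.7), and using $r\ge0$ and $g_1=0$, we obtain $J(x,\varphi,\theta^1,\psi,\infty)\le v(x)$ for every $\theta^1$.

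Put $e:=\frac12-v\ge0$. Suppose, for a contradiction, that $e(x)\le\varepsilon_0$ for all large $x$. From now on, only sufficiently large $k$ are considered.

Let $\bar q_x$ and $\bar c_x$ be the averages of $q_a$ and $c_x(a)$ under $\varphi(\cdot\mid x)$. By (5.4) and (5.7),
$$y_x=\bar q_xs_x+\bar c_x\ge\Phi_x(s_x).\tag{5.8}$$
Set $\eta:=6K\varepsilon_0=1/(30h)$. For an edge $x$ of block $k$, (5.2) gives $0\le\rho(x+1)e(x+1)\le\eta\mu_k$. By (5.6), (5.8), and $d_{x+1}(1)=0$,
$$y_{x+1}/\mu_k\le F_x(y_x/\mu_k)+\eta,\tag{5.9}$$
$$q_1s_x\ge\Psi_{x+1}(s_x)\ge y_{x+1}-\eta\mu_k .\tag{5.10}$$

*Step 1: the increments of $e$ are summable.* Suppose that $z_{k,j}\le-1/10$ for some cell. For type $\mathsf N$ and $z\le-1/10$, we have $F_x(z)\le z-3\eta$, because $\min\{(Q-1)/10,1\}\ge1/(10h)$. For every type, $F_x(z)\le z$ when $z\le0$. By (5.9), the next three values of $y$ are at most $y_{x_{k,j}}$.

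Since $\{\mu_k\}$ is nonincreasing, the argument repeats in every later cell. Thus $y_x\le y_{x_{k,j}}<0$ for all $x\ge x_{k,j}$. As $\Phi_x(s)\ge\min\{q_0s,q_1s\}$, (5.8) gives $q_1s_x\le y_{x_{k,j}}$ for these $x$. This contradicts $e\ge0$.

Hence $y\ge-\mu_k/10$ at both ends of each cell of block $k$. By (5.9), $y_x\ge\min\{0,y_{x+1}-\eta\mu_k\}$, so $y\ge-(\frac1{10}+2\eta)\mu_k$ at the two interior states of the cell. Now (5.10) yields
$$q_1s_x\ge-\mu_k/5\quad\text{for every edge }x\text{ of block }k .\tag{5.11}$$
By (5.3), $\sum s_x^-<\infty$. Since $e$ is bounded, $\sum|s_x|<\infty$. Using (5.10) and (5.3) again, we obtain
$$\sum_xy_x^+<\infty .\tag{5.12}$$

*Step 2: estimates for one cell.* By (5.9), every cell satisfies
$$z_{k,j+1}\le z_{k,j}+3 .\tag{5.13}$$
Consider a rising or falling cell, and let $z\ge\max\{z_{k,j},\frac14\}$. After the $\mathsf N$ and $\mathsf C$ edges, $y/\mu_k$ is at most $z+2\eta-\frac1{4h}$. Note that $3\eta-\frac1{4h}\le-\frac1{7h}$, and that the map of type $\mathsf E$ is the identity below $h$. Taking $z=z_{k,j}$ and $z=\frac14$, respectively, gives
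$$z_{k,j+1}\le z_{k,j}-\tfrac1{7h}\quad\text{if the cell is falling and }z_{k,j}>\tfrac14,\tag{5.14}$$
$$z_{k,j+1}\le\tfrac14\quad\text{if }j\ge n_k\text{ and }z_{k,j}\le\tfrac14 .\tag{5.15}$$

Let $L_k$ be the smallest $j$ with $n_k\le j<2^k$ and $z_{k,j}\le\frac14$. If there is none, put $L_k:=2^k$.

For $L_k\le j<2^k$, (5.15) gives $z_{k,j}\le\frac14$. Let $x=x_{k,j}+1$ be the $\mathsf C$ edge of such a cell. Then $y_x\le(\frac14+\eta)\mu_k$ and $\bar c_x=\varphi(0\mid x)\mu_k$. Also $\bar q_xs_x\ge-\mu_k/5$ by (5.11). It follows from (5.8) that $\varphi(0\mid x)\le\frac14+\eta+\frac15<\frac12$. Therefore
$$\frac{q_0}{\bar q_x}\le\xi:=\frac{2q_0}{q_0+q_1}<1\qquad(x=x_{k,j}+1,\ \ L_k\le j<2^k).\tag{5.16}$$

*Step 3: a summability bound for $L_k$.* We show that
$$\sum_kL_k^2\mu_k<\infty .\tag{5.17}$$
The blocks with $L_k<4n_k$ contribute a finite amount, by $n_k^2\le2^k$ and (5.3).

If $L_k\ge4n_k$, choose $l$ with $4^{l+1}\le L_k<4^{l+2}$. Then $4^l\ge n_k$, so the cells with $3\cdot4^l\le j<4^{l+1}$ are falling and have $z_{k,j}>\frac14$. Working backward from the last of them, (5.14) gives $z_{k,j}\ge(4^{l+1}-j)/(7h)$ for these $j$. The sum of $y_x^+$ over block $k$ is therefore at least
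$$\frac{16^l\mu_k}{14h}\ge\frac{L_k^2\mu_k}{256\cdot14h}.$$
Together with (5.12), this proves (5.17).

*Step 4: $L_k\le2^{k-1}$ for all large $k$.* By (5.17) and the divergence in (5.3), $L_k<2^k$ for infinitely many $k$.

Suppose that $L_{k-1}<2^{k-1}$. By (5.15) and (5.2), $z_{k,0}\le K/4$, so (5.13) gives $z_{k,m_k}\le K+3m_k$. All cells with $j\ge m_k$ are falling. For large $k$,
$$m_k+7h(K+3m_k)+1\le\tfrac{22}{50}\,2^k+22h+7hK+1\le2^{k-1}.$$
By (5.14), $L_k$ is at most the left side. The assertion follows by induction.

*Step 5: player 2 can escape.* Define $\omega_{-1}:=0$ and
$$\bar q_x\omega_x=q_0\omega_{x-1}+\rho(x),\qquad x\ge0 .\tag{5.18}$$
We show that $\sum\omega_x<\infty$. Put $W_{k,j}:=\omega_{x_{k,j}-1}$ and $C_1:=18K/q_0$.

Since $\bar q_x\ge q_0$, (5.2) shows that $\omega_x\le W_{k,j}+C_1\mu_k$ on the three edges of cell $(k,j)$. In particular, $W_{k,j+1}\le W_{k,j}+C_1\mu_k$. For $j\ge L_k$, (5.16) improves this to $W_{k,j+1}\le\xi W_{k,j}+C_1\mu_k$. Hence
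$$W_{k,j}\le\xi^{(j-L_k)^+}\bigl(W_{k,0}+C_1L_k\mu_k\bigr)+\frac{C_1\mu_k}{1-\xi},\qquad0\le j\le2^k .\tag{5.19}$$
Taking $j=2^k$, and using Step 4 and (5.2), we find
$$\frac{W_{k+1,0}}{\mu_{k+1}}\le K\xi^{2^{k-1}}\left(\frac{W_{k,0}}{\mu_k}+C_12^k\right)+\frac{KC_1}{1-\xi}.$$
Thus $W_{k,0}/\mu_k$ is bounded. By (5.19), the sum of $\omega_x$ over block $k$ is at most $C_2(L_k^2+2^k)\mu_k$, with $C_2$ independent of $k$. These bounds are summable by (5.3) and (5.17).

Let $V(x):=\sum_{n\ge x}\omega_n\ge0$. Since $r(x,a,b)/\alpha(x)\le\rho(x)$, (3.2) and (5.18) give
$$\frac{\mathbb I_\alpha V(x,\varphi,0)-V(x)}{\alpha(x)}\le\rho(x)-\bar q_x\omega_x+q_0\omega_{x-1}=0 .$$
By induction, $v_n\le V$ for all $n$. Hence $v(x)\le V(x)\to0$ as $x\to\infty$. This contradicts $v(x)\ge\frac12-\varepsilon_0$ for large $x$. ∎

Theorems 4.1, 4.2, and 5.2, together with Proposition 4.3, give the following classification.

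**Corollary 5.3.** Let the queue be balanced and let $\alpha$ be regular.

(a) Every normalized game has a stationary Nash equilibrium if and only if $\sum_x(1-\alpha(x))=\infty$.

(b) Every normalized game has a stationary $\varepsilon$-Nash equilibrium for every $\varepsilon>0$ if and only if
$$\sum_x(1-\alpha(x))=\infty\qquad\text{or}\qquad\sum_xx(1-\alpha(x))<\infty .$$

**Remark.** Regularity is used only for the necessity in (b), and we do not determine the criterion for irregular $\alpha$. The failure in Theorem 5.2 needs both players: the rewards are nonnegative and the value is bounded, so Ornstein's theorem [6] applies once a stationary strategy of player 2 is fixed.

## 6 A queueing game with polynomially vanishing discount rates

The numerical example of [2] has $q^+(i)=q^-(i)=0.22+0.16i$ and $\alpha(x)=0.80+0.12\,x/(1+x)$. We keep these transition probabilities and let the discount factor approach one:
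$$\alpha_\gamma(x):=0.80+0.20\,\frac{x^\gamma}{1+x^\gamma},\qquad\gamma>0 .\tag{6.1}$$

**Proposition 6.1.** For this queue and the discount factor (6.1), the following statements hold.

(a) If $\gamma\le1$, every normalized game has a stationary Nash equilibrium.

(b) If $1<\gamma\le2$, some normalized game has value $1/2$ and no stationary $\frac1{1710}$-Nash equilibrium.

(c) If $\gamma>2$, every normalized game has a stationary $\varepsilon$-Nash equilibrium for every $\varepsilon>0$, but some normalized game has no Nash equilibrium.

*Proof.* Here $\rho(x)=1/(4+5x^\gamma)$. Thus $\sum\rho(x)$ diverges exactly when $\gamma\le1$, and $\sum x\rho(x)$ diverges exactly when $\gamma\le2$. Parts (a) and (c) follow from Theorems 4.1 and 4.2 and Proposition 4.3. For (b), $\alpha_\gamma$ is regular with $K=4$, and $h=0.38/0.16=19/8$. Theorem 5.2 applies with $\varepsilon_0=1/1710$. ∎

**Remark.** The example in [2] is solved to accuracy $10^{-4}$. For the rewards in (b), no procedure that returns a stationary control for player 1 can reach this accuracy, whatever stopping times it returns. If both service probabilities are raised by an arbitrarily small amount, then $\beta<1$. Theorems 4.1 and 4.2(b) then give stationary $\varepsilon$-Nash equilibria for every normalized game and every $\alpha:X\to(0,1)$.

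## References

[1] D. Blackwell and T. S. Ferguson, The Big Match, *Ann. Math. Statist.* 39 (1968), 159–163.

[2] G. Feng and X. Guo, Discrete-time zero-sum Markov games with control, stopping, and state-dependent discounting, arXiv:2611.10396 (2026).

[3] M. K. Ghosh and K. S. Mallikarjuna Rao, Zero-sum stochastic games with stopping and control, *Oper. Res. Lett.* 35 (2007), 799–804.

[4] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke, Strategy complexity of reachability in countable stochastic 2-player games, arXiv:2203.12024.

[5] A. S. Nowak and T. E. S. Raghavan, Positive stochastic games and a theorem of Ornstein, in *Stochastic Games and Related Topics*, Kluwer, 1991, 127–134.

[6] D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.* 20 (1969), 563–569.

[7] J. Palczewski and Ł. Stettner, Infinite horizon stopping problems with (nearly) total reward criteria, arXiv:1401.6905 (2014).

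[8] C. Peng, J. Stachurski, and C.-H. Yeh, A general theory of dynamic programming under long run discount conditions, arXiv:2612.38181 (2026).

[9] J. Stachurski and J. Zhang, Dynamic programming with state-dependent discounting, *J. Econom. Theory* 192 (2021), 105190.

[10] Q. Wei and X. Guo, Markov decision processes with state-dependent discount factors and unbounded rewards/costs, *Oper. Res. Lett.* 39 (2011), 369–374.

[11] Z. Yu, X. Guo, and L. Xia, Zero-sum semi-Markov games with state-action-dependent discount factors, *Discrete Event Dyn. Syst.* 32 (2022).
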